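# High-breakdown regression is intractable, even for designs in general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the rows of an $n\times k$ design are in general position, the regression vector is identifiable in the presence of up to $(n-k)/2$ outliers. The known methods that withstand a fixed fraction of outliers on every such design take time exponential in $k$, while convex programs need a condition such as restricted eigenvalues. We prove that no polynomial-time method can dispense with an extra condition. For every $\varepsilon>0$, recovering the regression vector is NP-hard under randomized reductions, even if the design is in general position and polynomially conditioned and only a fraction $\varepsilon$ of the responses is corrupted. Hence, unless NP = RP, no equivariant estimator computable in polynomial time has a breakdown point bounded away from zero. Under the exponential time hypothesis, the breakdown point of every such estimator is polynomially small in $k$ for infinitely many $k$.

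## 1 Introduction

Consider the linear model with outliers¹

$$\mathbf Y=\mathbf A\theta^*+\omega^*+\sigma^*\xi,\qquad \xi\sim\mathcal N_n(0,\mathbf I_n),\qquad \|\omega^*\|_0\le s. \tag{1}$$

The vector $\mathbf Y\in\mathbb R^n$ and the matrix $\mathbf A\in\mathbb R^{n\times k}$, with rows $a_1,\dots,a_n$, are observed. Chen and Dalalyan [6] treat (1) as a case of fused sparsity and estimate $\theta^*$ and $\sigma^*$ by a second-order cone program. Their guarantee needs a restricted eigenvalue (RE) condition on $\mathbf I_n-\mathbf\Pi$, where $\mathbf\Pi$ is the orthogonal projector onto the image of $\mathbf A$. Later and sharper results on convex methods, such as [8], use conditions of the same kind.

Much less is needed if computing time is ignored. The design is in *general position* if any $k$ of its rows are linearly independent. On every such design, least median of squares has a breakdown point close to $1/2$ when $n/k$ is large, and it does not use $\sigma^*$ [18, 19]. It is computed by searching over subsets of observations. Random sampling of these subsets [11], the standard method in computer vision, takes polynomial time only when the fraction of outliers is at most of order $(\log n)/k$.

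One would like to know whether some estimator is both tractable, as in [6], and robust on all designs in general position, as in [18]. This paper shows that there is none, unless NP = RP. The result covers all algorithms, convex or not, and every positive fraction of outliers. It persists for polynomially conditioned designs and Gaussian noise of known variance.

¹ We write $\|v\|_0$ for the number of nonzero entries of $v$ and $v_B$ for its restriction to $B$. Inputs are rational, and running time is measured against their bit length. Algorithms may be randomized.

## 2 Exact fit in the presence of few outliers

### 2.1 The exact fit problem

The difficulty is already present when $\sigma^*=0$. We therefore study the following problem:

$$\boxed{\ \text{given }\mathbf A\text{ in general position and }\mathbf Y=\mathbf A\theta^*+\omega^*\text{ with }\|\omega^*\|_0\le\varepsilon n,\text{ find }\theta^*.\ }\tag{P}$$

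An algorithm *solves* an instance if, with probability at least $2/3$, it returns $\hat\theta$ with $\|\hat\theta-\theta^*\|_2\le1$. The accuracy 1 is a convention, since $\mathbf Y$ can be rescaled. Nothing is required on inputs that violate the conditions of (P).

### 2.2 Relation with earlier hardness results

Computing particular robust estimators is known to be NP-hard [3, 7]. So is approximating the smallest number of violated equations in a linear system [1, 13]. These results do not apply to (P). They give no guarantee that the number of outliers is small enough for the design to identify $\theta^*$, and beyond that number a robust estimator is allowed to fail.

In the language of codes, (P) is decoding within less than half the minimum distance. Dumer, Micciancio and Sudan [10] proved hardness over finite fields for every fraction of the distance above one half, and left the smaller fractions open. Over the reals, Bhattiprolu, Guruswami, Lee and Ren [4] proved that the sparsest vector of a subspace is hard to approximate within any constant. Their theorem does not bound the sparsity of a second, independent vector, which is what (P) requires.

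Other lower bounds concern different questions or rest on other hypotheses. Hardt and Moitra [14] treat subspace recovery under the small set expansion hypothesis. The RE constant in sparse prediction is shown to be unavoidable in [22] for estimators with sparse output, and in [12] under lattice assumptions. For Gaussian designs, [9] exhibits a computational barrier that affects the rate of estimation. To our knowledge, (P) was not known to be NP-hard for any $\varepsilon$ in the identifiable range.

### 2.3 Basic properties

The solution of (P) is unique when $2\varepsilon n\le n-k$. Indeed, the difference of two solutions is then orthogonal to at least $k$ rows.

Now let $n\ge2k$ and $\varepsilon\le1/4$. A random set of $k$ observations contains no outlier with probability at least $(1-2\varepsilon)^k\ge e^{-4\varepsilon k}$. In that case it determines $\theta^*$, which is recognized by its residuals. Thus (P) can be solved in time $e^{4\varepsilon k}$ times a polynomial, and hence in polynomial time for $\varepsilon=O((\log k)/k)$.

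### 2.4 Computational lower bounds

General position is a qualitative property. The next condition ensures that the hard instances are also stable under noise.

**Definition 2.1.** *A design is $\kappa$-spread if $\|a_i\|_2\le1$ for all $i$ and, for every unit vector $\theta$, at least $3n/4$ rows satisfy $|\langle a_i,\theta\rangle|\ge\kappa$.*

**Theorem 2.1.** *Assume NP ≠ RP. Fix $\varepsilon>0$ and an integer $\rho\ge2$. No polynomial-time algorithm solves all instances of (P) with $n=\rho k$ and $k$ large.*

*If $\rho$ is at least an absolute constant $\rho_0$, there is $C=C(\varepsilon,\rho)$ such that this remains true for instances in which $\mathbf A$ is $n^{-C}$-spread, $\|\theta^*\|_2\le n$ and $\|\omega^*\|_\infty\le n$.*

The randomized exponential time hypothesis (ETH) states that, for some $c_0>0$, no algorithm decides 3-SAT on $m$ variables in time $O(2^{c_0m})$.

**Theorem 2.2.** *Assume ETH. For every $c\ge1$ and every integer $\rho\ge2$ there is $\gamma>0$ with the following property. No algorithm with running time $O((\text{input length})^c)$ solves all instances of (P) with $n=k^\rho$, $\varepsilon=k^{-\gamma}$ and $k$ large.*

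Three comments are in order. The first concerns the strength of the statements. Some hypothesis is necessary, since (P) is easy if NP = RP. Theorem 2.2 matches Section 2.3 up to the value of the exponent. We do not determine that exponent, and our $\gamma$ depends on $c$ and $\rho$.

The second concerns the RE condition of [6], which bounds $\|(\mathbf I_n-\mathbf\Pi)\omega\|_2$ from below on a cone containing the $s$-sparse vectors. A $\kappa$-spread design satisfies

$$\|(\mathbf I_n-\mathbf\Pi)\omega\|_2\ge(\kappa/3)\|\omega\|_2\quad\text{whenever }\|\omega\|_0\le n/2. \tag{2}$$

In the noiseless model, any positive RE constant makes $\ell_1$ minimization exact. By Theorem 2.1, an inverse polynomial constant on sparse vectors suffices for no polynomial-time method, even when it holds at an arbitrarily large multiple of $s$.

The last concerns the proofs. We encode a formula by polynomial equations with a unique solution $x^*$, and treat all monomials of degree at most $T$ as unknowns of a linear system. Each observation asserts that a random combination of monomials vanishes, which is usually true at $x^*$. The main lemma shows that, at each degree, a spurious solution of the linear system involves more variables than $x^*$ does, and that it remains spurious after multiplication by any of them. The excess therefore multiplies from one degree to the next.

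Several ingredients are borrowed. Codes with many sparse words come from [10]. Their combination with tensor powers, using the fact that larger subspaces have larger supports, appears in [2] and, with a random real gadget, in [4]. That moment functionals of low rank come from actual points is a classical principle [15]. The functionals in Appendix B are the stresses of [16].

## 3 Application to robust estimation

An estimator is *equivariant* if $\hat\theta(\mathbf A,t\mathbf Y+\mathbf A\theta)=t\hat\theta(\mathbf A,\mathbf Y)+\theta$ for all $t>0$ and all $\theta$. For a randomized estimator the equality is in law. It is *computable in polynomial time* if it can be computed to within distance 1 in polynomial time.

It *withstands $s$ outliers* at $(\mathbf A,\mathbf Y)$ if there is $b<\infty$ such that $\|\hat\theta(\mathbf A,\mathbf Y+\omega)\|_2\le b$ with probability at least $2/3$, for every $\omega$ with $\|\omega\|_0\le s$. Its breakdown point $\varepsilon^*(n,k)$ is the smallest fraction $s/n$ that it fails to withstand at some sample with an $n\times k$ design in general position. Only responses are altered here, so upper bounds on $\varepsilon^*$ also hold when rows of $\mathbf A$ may be replaced.

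**Theorem 3.1.** *Let $\hat\theta$ be equivariant and computable in polynomial time, and let $\rho\ge2$ be an integer.*

*(a) If NP ≠ RP, then $\liminf_{k\to\infty}\varepsilon^*(\rho k,k)=0$.*

*(b) Under ETH, there is $\gamma>0$ such that $\varepsilon^*(k^\rho,k)\le k^{-\gamma}$ for infinitely many $k$.*

Equivariance only serves to exclude estimators such as $\hat\theta=0$. It is not needed for a statement about estimation error.

**Theorem 3.2.** *Fix $\varepsilon\in(0,1/10]$ and $\rho\ge\rho_0$. Consider model (1) with $(\mathbf A,\theta^*,\omega^*)$ in the class described in the second part of Theorem 2.1.*

*(a) For every $\sigma^*$, least median of squares satisfies $\|\hat\theta-\theta^*\|_2\le3n^C\sigma^*$ with probability at least $1-2e^{-n/100}$.*

*(b) Assume NP ≠ RP, fix any integer $c\ge1$, and let $\sigma^*=n^{-c}$ be known. No polynomial-time estimator achieves $\|\hat\theta-\theta^*\|_2\le1$ with probability $3/4$ throughout the class.*

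For $c>C$, the vector $\theta^*$ can thus be estimated consistently without knowing the variance. It cannot be estimated consistently in polynomial time even when the variance is known.

Eliminating $\theta^*$ gives a statement about ordinary sparsity.

**Corollary 3.3.** *Assume NP ≠ RP and fix $\varepsilon\in(0,1/3)$. No polynomial-time algorithm recovers $\beta\in\mathbb Q^p$ from $(\mathbf X,\mathbf X\beta)$ for all $\beta$ with $\|\beta\|_0\le\varepsilon p$ and all matrices $\mathbf X$ with $q\ge(1-\varepsilon)p$ rows in which any $q$ columns are independent.*

## 4 Conclusion and perspectives

Unless NP = RP, identifiability does not make robust regression tractable. Every polynomial-time procedure needs a further condition on the design, even for an arbitrarily small fixed fraction of outliers.

The best exponent remains open. Random sampling handles a fraction $(\log k)/k$, and our results do not exclude a polynomial-time method for, say, $k^{-1/2}$. The hard designs are also artificial, and it would be useful to know how far beyond the RE condition tractability extends for designs met in practice.

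# Supplementary material

## A Proof of Theorem 2.1

Step I is a general construction, used again in Appendix B. Steps II to V apply it to a 3-CNF formula $\varphi$ on $m$ variables, with $m$ large.

### Step I: from an affine space to a regression problem

**Lemma A.1.** *Let $\mathcal V\subset\mathbb R^M$ be an affine space given by rational equations, with direction $\mathcal V_0$. Let $B$ be a random subset of $\{1,\dots,M\}$ that can be sampled efficiently. Let $\delta,g>0$ be given rationals with $g\delta\le1$, and let $\kappa_0\in[0,1]$. Suppose that $v^*\in\mathcal V$ and*

$$\mathbb P(v^*_B\ne0)\le\delta,\qquad \mathbb P\big(\|d_B\|_\infty>\kappa_0\|d\|_\infty\big)\ge g\delta\quad\text{for all }d\in\mathcal V_0\setminus\{0\}. \tag{3}$$

*Let $k=2M$ be large and $n\ge2k$. Without knowing $v^*$, one can generate $\mathbf A$, $\mathbf Y=\mathbf A\theta^*+\omega^*$ and an affine map $\Phi$ such that*

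$$\|\Phi(\theta)-v^*\|_2\le2\|\theta-\theta^*\|_2\ \text{ for all }\theta,\qquad\|\theta^*\|_2\le\|v^*\|_2,\qquad\|\omega^*\|_\infty\le\|v^*\|_\infty .$$

*The time is polynomial in $n$, $1/(g\delta)$ and the size of the equations. With probability at least $3/4$:*

*(i) $\|\omega^*\|_0\le20n(4+\log(n/k))/g$;*

*(ii) $\mathbf A$ is in general position;*

*(iii) if $\kappa_0>0$ and $n\ge\rho_0k$, then $\mathbf A$ is $\kappa_0/(80k^2)$-spread.*

*Proof.* Let $v^0$ be the point of $\mathcal V$ of smallest Euclidean norm, and let $k_0=\dim\mathcal V_0\le k/2$. Rational Gram–Schmidt orthogonalization gives a basis $\mathbf W\in\mathbb Q^{M\times k_0}$ of $\mathcal V_0$ whose columns are orthogonal, with norms in $[1,2]$. Put

$$\eta=\Big(\frac k{20n}\Big)^2,\qquad R=\Big\lceil\frac{\log(2/\eta)}{g\delta}\Big\rceil,\qquad\mathcal G=\{j4^{-n}:1\le j\le4^n\}.$$

Independently for each $i\le n$, take the union of $R$ independent copies of $B$. Let $c_i\in\mathbb Q^M$ have independent entries uniform in $\mathcal G$ on this union, and zeros elsewhere. Let $b_i$ be uniform in $\mathcal G^{k-k_0}$. Set

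$$a_i=\frac{(\mathbf W^\top c_i,\ b_i)}{2k},\qquad Y_i=\frac{\langle c_i,v^0\rangle}{2k},\qquad\Phi(\vartheta,\vartheta')=v^0-\mathbf W\vartheta.$$

Define $\theta^*=(\vartheta^*,0)$ by $\mathbf W\vartheta^*=v^0-v^*$. Then $\omega^*_i=\langle c_i,v^*\rangle/(2k)$, and the three norm bounds follow.

For (i), we have

$$\mathbb P(\omega_i^*\ne0)\le R\delta\le\frac{1+\log(2/\eta)}g\le\frac{8+2\log(n/k)}g.$$

By Markov's inequality, (i) fails with probability at most $1/10$.

For (ii), condition (3) gives, for each fixed $\vartheta\ne0$,

$$\mathbb P(\langle\mathbf W^\top c_i,\vartheta\rangle=0)\le(1-g\delta)^R+4^{-n}\le\eta.$$

Fix $k$ indices and reveal the vectors $\mathbf W^\top c_i$ one at a time. If they do not span $\mathbb R^{k_0}$, more than $k/2$ of them fall in the span of their predecessors, which is a proper subspace. The probability that this happens for some set of $k$ indices is at most $\binom nk2^k\eta^{k/2}\le(e/10)^k$.

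Otherwise every $k\times k$ minor of $\mathbf A$ is a nonzero polynomial of degree at most $k$ in the $b_i$. By the Schwartz–Zippel lemma, some minor vanishes with probability at most $2^nk4^{-n}$.

For (iii), fix a unit vector $\theta=(\vartheta,\vartheta')$. Either $\|\vartheta'\|_\infty\ge1/k$ or $\|\mathbf W\vartheta\|_\infty\ge1/k$. Condition on the copies of $B$. With probability at least $1-\eta/2$, the quantity $2k\langle a_i,\theta\rangle$ is then a linear form in independent uniform variables on $\mathcal G$, with a coefficient of size at least $\kappa_0/k$. Hence

$$\mathbb P\Big(|\langle a_i,\theta\rangle|<\frac{\kappa_0}{80k^2}\Big)\le\frac\eta2+\frac1{20}+4^{-n}\le\frac18 .$$

Slabs in $\mathbb R^k$ have VC dimension $O(k)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{k/n})$ [21, Section 8.3]. If $n\ge\rho_0k$ with $\rho_0$ large enough, this deviation exceeds $1/8$ with probability at most $1/10$. This proves (iii). ∎

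### Step II: a random linear system

Divide $N=2m+m^{63}$ coordinates into $2m$ groups. There are $m$ *literal* groups of size 2, one for each variable of $\varphi$, and $m$ *slack* groups of size $m^{62}$. A *selection* is a vector of $\{0,1\}^N$ with exactly one 1 in each group. Its literal part is an assignment.

Let $\mathbf H$ be a $12m\times N$ matrix with independent entries. They are $\mathrm{Bin}(m^2,1/2)$ in the literal columns and $\mathrm{Bin}(m^4,1/2)$ in the slack columns. Independently, let $y\in\mathbb Z^{12m}$ have independent $\mathrm{Bin}(m^3+m^5,1/2)$ entries.

**Lemma A.2.** *Fix an assignment $z$. With probability $1-o(1)$ the following hold.*

*(i) Some selection $x$ with literal part $z$ satisfies $\mathbf Hx=y$.*

*(ii) Every set $U$ of $6m$ coordinates has a subset $J$, with $|J|\le64$, such that each column $H_i$, $i\in U\setminus J$, is at $\ell_\infty$-distance at least $1/(14m)$ from the span of the other columns indexed by $U\setminus J$.*

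*Proof.* (i) Let $\nu$ be the probability mass function of $y$. It is also that of $\mathbf Hx$ for every selection $x$. Let $Z$ be the average of $\mathbf 1\{\mathbf Hx=y\}/\nu(y)$ over the selections with literal part $z$. Then $\mathbb EZ=1$, and $\mathbb EZ^2$ is the average over pairs $x,x'$ of

$$\sum_{y'}\mathbb P(\mathbf Hx=\mathbf Hx'=y')/\nu(y').$$

This sum factorizes over the rows. Suppose that $x$ and $x'$ agree in exactly $j$ slack groups, and put $a=m^3+jm^4$ and $b=(m-j)m^4$. The factor of one row is

$$\sum_{v=0}^b2^{-b}\binom bv\sum_{u=0}^a\frac{\binom au\binom bv}{\binom{a+b}{u+v}}=\frac{a+b+1}{b+1}.$$

Indeed, the inner sum equals the right-hand side for every $v$. To see this, write $\binom{a+b}{l}^{-1}=(a+b+1)\int_0^1t^l(1-t)^{a+b-l}dt$ and sum over $u$.

The inequality of arithmetic and geometric means gives $b+1\ge(m^5+1)^{1-j/m}$. The factor is thus at most $(1+m^{-2})(m^5+1)^{j/m}$. For a uniform pair, $j$ is $\mathrm{Bin}(m,m^{-62})$, so

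$$\mathbb EZ^2\le(1+m^{-2})^{12m}\big(1+(m^5+1)^{12}m^{-62}\big)^m=1+o(1).$$

Claim (i) follows from $\mathbb P(Z>0)\ge1/\mathbb EZ^2$.

(ii) Let $L\subset\mathbb R^{12m}$ be a fixed subspace of dimension at most $6m$. Choose a minor of largest absolute value in a basis matrix of $L$, and let $I$ be its set of rows. By Cramer's rule, every $w\in L$ satisfies $w_j=\sum_{i\in I}c_{ji}w_i$ with $|c_{ji}|\le1$.

If an integer vector $v$ is at $\ell_\infty$-distance less than $1/(14m)$ from $L$, then

$$\Big|v_j-\sum_{i\in I}c_{ji}v_i\Big|<\frac{6m+1}{14m}\le\frac12.$$

So $v_I$ determines $v$. The entries of $\mathbf H$ take each value with probability at most $1/m$. A column is therefore this close to $L$ with probability at most $m^{-6m}$.

Given $U$, repeatedly remove a column that is at distance less than $1/(14m)$ from the span of the remaining ones. For a prescribed sequence of 65 removals, reveal the other columns first and then the removed columns in reverse order. This bounds the probability of the sequence by $m^{-390m}$. Since $N\le m^{64}$, the probability that some $U$ allows 65 removals is at most $m^{384m}(6m)^{65}m^{-390m}=o(1)$. ∎

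### Step III: equations with a unique solution

Draw $w$ uniformly from $\{1,\dots,2N\}^N$. For an integer $w_0\in[1,4mN]$, let $\mathcal E$ consist of the following polynomials:

- $x_i^2-x_i$ for all $i$;
- $\sum_{i\in G}x_i-1$ for each group $G$;
- the entries of $\mathbf Hx-y$, and $\langle w,x\rangle-w_0$;
- for each clause, the product of the coordinates of the negations of its literals.

They have degree at most 3 and integer coefficients of size $m^{O(1)}$.

The isolation lemma [17] states that, for any fixed nonempty subset of $\{0,1\}^N$, the minimizer of $\langle w,x\rangle$ on it is unique with probability at least $1/2$.

Suppose that $\varphi$ is satisfiable. Then, with probability at least $1/2-o(1)$, Lemma A.2(ii) holds and, for some $w_0$, the polynomials of $\mathcal E$ have exactly one common zero $x^*$. We work on this event, with this $w_0$. The support $S^*$ of $x^*$ has $2m$ elements.

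### Step IV: spurious solutions have many large entries

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

Let $\Delta$ be a linear functional on the polynomials of degree at most $t$. Let $\|\Delta\|$ be its largest absolute value on a monomial. Call $\Delta$ *admissible of degree $t$* if $\Delta(fp)=0$ whenever $f\in\mathcal E$ and $\deg f+\deg p\le t$. Its *slices* $\Delta_i:p\mapsto\Delta(x_ip)$ are then admissible of degree $t-1$.

The evaluation $E^*:p\mapsto p(x^*)$ is admissible. We measure the departure from it by

$$e(\Delta)=\|\Delta-\Delta(1)E^*\|.$$

**Lemma A.3.** *There is $\Lambda=m^{O(1)}$ such that, if $\Delta$ is admissible of degree $t\ge67$, $U\supset S^*$ and $|U|=6m$, then*

$$e(\Delta)\le\Lambda^{3t}\max_{i\notin U}\|\Delta_i\|.$$

*Proof.* Call the maximum $\mu$, and take $J\subset U$ from Lemma A.2(ii). By duality, for each $i\in U\setminus J$ there is a vector $\lambda_i$ with $\|\lambda_i\|_1\le14m$ and $\langle\lambda_i,H_i\rangle=1$ that is orthogonal to the other columns indexed by $U\setminus J$.

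Define a substitution $\pi$, which maps polynomials to polynomials in $x_J$, by

$$\pi x_i=\begin{cases}0,&i\notin U,\\x_i,&i\in J,\\\langle\lambda_i,y\rangle-\sum_{j\in J}\langle\lambda_i,H_j\rangle x_j,&i\in U\setminus J.\end{cases}$$

In the third case,

$$x_i-\pi x_i=\langle\lambda_i,\mathbf Hx-y\rangle-\sum_{j\notin U}\langle\lambda_i,H_j\rangle x_j.$$

In all cases, therefore, $x_i-\pi x_i$ is a combination of linear members of $\mathcal E$ plus a form $\sum_{j\notin U}c_{ij}x_j$. In particular it vanishes at $x^*$.

Put $F=\max_{f\in\mathcal E}\|f\|_1$. Choose $\Lambda=m^{O(1)}$, independent of $U$, that exceeds $48F$, $2^{64}$, all $\|\pi x_i\|_1$ and all $\sum_j|c_{ij}|$. Replacing the factors of a monomial by their images one at a time gives

$$|\Delta(p)-\Delta(\pi p)|\le t\Lambda^t\mu\|p\|_1\qquad(\deg p\le t). \tag{4}$$

For $a\in\{0,1\}^J$, let $\chi_a$ be the multilinear polynomial in $x_J$ that indicates $a$. It has degree $|J|\le64$ and $\|\chi_a\|_1\le2^{64}$. Reduction modulo the polynomials $x_j^2-x_j$ does not raise degrees. Hence every polynomial $q$ in $x_J$ of degree at most $t$ satisfies

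$$\Delta(q)=\sum_aq(a)\Delta(\chi_a). \tag{5}$$

Let $x^a\in\mathbb R^N$ have coordinates $(\pi x_i)(a)$. For $a^*=x^*_J$ we have $x^{a^*}=x^*$. For $a\ne a^*$, we claim that $|f(x^a)|\ge1/\Lambda$ for some $f\in\mathcal E$. Let $x'$ be a coordinatewise nearest point of $\{0,1\}^N$ to $x^a$.

- If $\|x^a-x'\|_\infty\ge1/(24F)$, then some $x_i^2-x_i$ has absolute value at least $1/(48F)$ at $x^a$.
- Otherwise, note that $x'_J=a$, so $x'\ne x^*$. By integrality, $|f(x')|\ge1$ for some $f\in\mathcal E$. Moreover $|f(x^a)-f(x')|\le12F\|x^a-x'\|_\infty\le1/2$.

This proves the claim.

For this $f$, admissibility gives $\Delta(f\chi_a)=0$, while (5) gives $\Delta(\pi(f\chi_a))=f(x^a)\Delta(\chi_a)$. By (4),

$$|\Delta(\chi_a)|\le t\Lambda^{t+3}\mu\qquad(a\ne a^*).$$

Finally, let $p$ be a monomial of degree at most $t$. Applying (5) to $\pi p$ and to $1$ gives

$$\Delta(\pi p)-\Delta(1)p(x^*)=\sum_{a\ne a^*}\big(p(x^a)-p(x^*)\big)\Delta(\chi_a).$$

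Here $|p(x^a)|\le\Lambda^t$, and there are at most $\Lambda$ terms. Together with (4), this yields $e(\Delta)\le3t\Lambda^{2t+4}\mu\le\Lambda^{3t}\mu$. ∎

**Lemma A.4.** *Let $\ell\ge1$ and $T=\ell+66$. Let $\Delta$ be admissible of degree $T$, with $\Delta(1)=0$. For at least $(4m)^\ell$ sequences $(i_1,\dots,i_\ell)$, the iterated slice satisfies*

$$\|\Delta_{i_1\dots i_\ell}\|\ge(2\Lambda^{3T})^{-\ell}\|\Delta\|.$$

*Proof.* Let $\Gamma$ be admissible of degree $t\in[67,T]$. Apply Lemma A.3 with $U$ made of $S^*$ and the $4m$ indices outside $S^*$ for which $\|\Gamma_i\|$ is largest. Each of these $4m$ indices satisfies $\|\Gamma_i\|\ge\Lambda^{-3T}e(\Gamma)$.

For $i\notin S^*$ we have $\Gamma_i(1)=\Gamma(x_i)=\Gamma(x_i^2)=\Gamma_i(x_i)$ and $E^*(x_i)=0$. Hence $|\Gamma_i(1)|\le e(\Gamma_i)$, and so $\|\Gamma_i\|\le2e(\Gamma_i)$.

Thus $4m$ slices satisfy $\min\{e(\Gamma_i),\|\Gamma_i\|\}\ge e(\Gamma)/(2\Lambda^{3T})$. Iterate this $\ell$ times, starting from $e(\Delta)=\|\Delta\|$. ∎

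### Step V: the reduction

Choose a constant $\ell$ with $20(4+\log\rho)2^{-\ell}\le\varepsilon$, and let $T=\ell+66$. Identify functionals with their values on the $M=\binom{N+T}T$ monomials of degree at most $T$.

Let $\mathcal V$ be the set of admissible functionals with $\Delta(1)=1$, and let $v^*=E^*\in\{0,1\}^M$. Let $B$ be the set of monomials divisible by $x_{i_1}\cdots x_{i_\ell}$, where the indices are independent and uniform.

We have $v^*_B\ne0$ only if all the indices lie in $S^*$. With Lemma A.4, this gives (3) for

$$\delta=(2m/N)^\ell,\qquad g=2^\ell,\qquad\kappa_0=\tfrac12(2\Lambda^{3T})^{-\ell}.$$

The numbers $M$, $1/\delta$ and $1/\kappa_0$ are polynomial in $m$, and $M\ge m$.

Apply Lemma A.1 with $n=\rho k$, and multiply $\mathbf Y$ by 5. With probability at least $3/4$, the result is an instance of (P) with all the properties listed in the theorem. If $\hat\theta$ solves it, then $\|\Phi(\hat\theta/5)-v^*\|_2\le2/5$. Rounding gives $x^*$, and hence a satisfying assignment.

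Suppose that a polynomial-time algorithm solves these instances. Run the construction for every $w_0$, skipping those for which $\mathcal V$ is empty, and stop the algorithm at its time bound. Accept $\varphi$ only if an assignment obtained in this way satisfies it. A satisfiable formula is accepted with probability at least $1/4-o(1)$, and an unsatisfiable one never is. Hence NP = RP. ∎

## B Proof of Theorem 2.2

By [5], ETH implies that there is $c_1>0$ such that no algorithm decides, in time $O(2^{c_1m})$, the 3-CNF formulas on $m$ variables that have at most one satisfying assignment. Since answers can be checked, it suffices to find the assignment when there is exactly one.

### Step I: the equations

Number the literals $1,\dots,2m$, and write $\bar\imath$ for the negation of $i$. Let $S^*$ be the set of the $m$ true literals. Put

$$\mathcal C=\Big\{x\in\mathbb R^{2m}:\ \sum_ii^jx_i=0\ \text{ for }0\le j\le m-2\Big\},\qquad\lambda(x)=\sum_ii^{m-1}x_i.$$

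Vandermonde determinants give two facts. First, if $|U|=m+r$ with $r\ge0$, the space $\mathcal C_U$ of vectors of $\mathcal C$ supported in $U$ has dimension $r+1$. Second, each set $S$ of $m$ literals supports exactly one $x^S\in\mathcal C$ with $\lambda(x^S)=1$, and

$$x_i^S=\prod_{j\in S\setminus\{i\}}(i-j)^{-1}\ne0\qquad(i\in S). \tag{6}$$

Call *forbidden* the monomials $x_ix_{\bar\imath}$ and, for each clause, the product of the coordinates of the negations of its literals. They all vanish at $x^S$ if and only if $S=S^*$. Write $x^*=x^{S^*}$, and let $E^*$ be evaluation at $x^*$.

In this appendix, functionals act on homogeneous forms of degree $t$. A functional is *admissible* if it vanishes on the multiples of the forbidden monomials and of the linear forms defining $\mathcal C$. It is *spurious* if it is admissible and not a multiple of $E^*$. Slices are defined as before.

### Step II: counting spurious slices

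**Lemma B.1.** *A spurious functional $\Delta$ of degree $t\ge3$ has at least $m+t-2$ spurious slices.*

*Proof.* Suppose not. Then there is a set $U$ with $|U|=m+r$ and $0\le r\le t-3$ such that $\Delta_i=c_iE^*$ for all $i\notin U$.

For $i,j\notin U$, evaluating $\Delta(x_ix_j\lambda^{t-2})$ in two ways gives $c_ix_j^*=c_jx_i^*$. For $i\notin U\cup S^*$, we have $0=\Delta(x_ix_{\bar\imath}\lambda^{t-2})=c_ix^*_{\bar\imath}$, so $c_i=0$. Hence there is a number $c_*$ with $c_i=c_*x_i^*$ for all $i\notin U$.

After subtracting $c_*E^*$ from $\Delta$, we may assume that the slices outside $U$ vanish. Then $\Delta(p)$ depends only on the restriction of $p$ to $\mathcal C_U$.

The set $U$ contains at least $r$ complementary pairs. Fix $r$ of them, and consider their quadrics $x_ix_{\bar\imath}$ on $\mathcal C_U$. Let $\mathcal S$ be the family of the $2^r$ sets obtained from $U$ by deleting one literal of each of these pairs. The common complex zeros of the quadrics are the lines spanned by the vectors $x^S$, $S\in\mathcal S$.

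We use a standard fact on complete intersections [20]. If $r$ quadrics in $r+1$ variables vanish together on only finitely many complex lines, they form a regular sequence, and the quotient ring has Hilbert series $(1-z^2)^r/(1-z)^{r+1}$. Its part of degree $t\ge r$ therefore has dimension $2^r$.

For $S\in\mathcal S$, let $\chi_S$ be the product of the coordinates of the $r$ literals that $S$ retains from the fixed pairs. For $S'\in\mathcal S$, we have $\chi_S(x^{S'})\ne0$ if and only if $S'=S$. Testing on $\chi_S\lambda^{t-r}$ shows that the $2^r$ evaluations at the points $x^S$ are independent in degree $t$. They thus span the dual of the quotient, and

$$\Delta(p)=\sum_{S\in\mathcal S}b_S\,p(x^S)$$

for some numbers $b_S$.

If $S\ne S^*$, some forbidden monomial $f$ has $f(x^S)\ne0$. Then $\Delta(f\chi_S\lambda^{t-r-\deg f})=0$ forces $b_S=0$. So $\Delta$ is a multiple of $E^*$, a contradiction. ∎

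### Step III: the reduction

Fix a rational $\alpha\in(0,1/2)$, and put $\ell=\lceil\alpha m\rceil$ and $T=\ell+2$. Identify functionals with their values on the $M=\binom{2m+T-1}T$ monomials of degree $T$.

Let $\mathcal V$ consist of the admissible functionals with $\Delta(\lambda^T)=1$, and let $v^*=E^*$. Let $B$ be the set of monomials divisible by a uniformly random product $x_{i_1}\cdots x_{i_\ell}$.

Every nonzero element of $\mathcal V_0$ vanishes at $\lambda^T$, so it is spurious. Applying Lemma B.1 in degrees $T,\dots,3$ shows that it has at least $\prod_{j=1}^\ell(m+j)$ nonzero iterated slices. Thus (3) holds with

$$\kappa_0=0,\qquad\delta=2^{-\ell},\qquad g=\prod_{j=1}^\ell\Big(1+\frac jm\Big)\ge2^{\alpha^2m/2},$$

where we used $1+u\ge2^u$ on $[0,1]$.

Put $\beta=2\alpha\log_2(9/\alpha)$ and $\gamma=\alpha^2/(4\beta)$. For large $m$ we have $2^\ell\le k=2M\le2^{\beta m}$. Lemma A.1 with $n=k^\rho$ gives, with probability at least $3/4$, an instance of (P) whose fraction of outliers is at most

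$$20(4+\rho\log k)\,2^{-\alpha^2m/2}\le2^{-\alpha^2m/4}\le k^{-\gamma}.$$

Multiply $\mathbf Y$ by $5(2m)^{mT}$. A solution then determines $v^*$ to within $\frac25(2m)^{-mT}$. By (6), this reveals which of the entries $(x_i^*)^T$ are nonzero, and hence $S^*$.

Building the instance and running the supposed algorithm take time $O(k^{C_1\rho c})=O(2^{C_1\rho c\beta m})$, where $C_1$ is an absolute constant. Since $\beta\to0$ as $\alpha\to0$, we can choose $\alpha$ with $C_1\rho c\beta<c_1$. This contradicts ETH. ∎

## C Proofs of the remaining statements

**Proof of (2).** Write $\omega=\mathbf A\theta+u$ with $u=(\mathbf I_n-\mathbf\Pi)\omega$. At least $n/4$ indices outside the support of $\omega$ satisfy $|u_i|=|\langle a_i,\theta\rangle|\ge\kappa\|\theta\|_2$. Hence $\|u\|_2\ge\kappa\sqrt n\|\theta\|_2/2$. Since $\kappa\le1$,

$$\|\omega\|_2\le\sqrt n\|\theta\|_2+\|u\|_2\le3\|u\|_2/\kappa.\qquad∎$$

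**Proof of Theorem 3.1.** The link between breakdown and exact fit is classical [19], and we recall it. Suppose that $\hat\theta$ withstands $s$ outliers at $(\mathbf A,0)$, and let $\|\omega^*\|_0\le s$. Applying the definition to $t\omega^*$ and using equivariance gives $\mathbb P(\|\hat\theta(\mathbf A,\omega^*)\|_2\le b/t)\ge2/3$ for all $t>0$.

Letting $t\to\infty$ and using equivariance again, we get $\hat\theta(\mathbf A,\mathbf A\theta^*+\omega^*)=\theta^*$ with probability at least $2/3$. So the algorithm that computes $\hat\theta$ solves (P) whenever $\varepsilon<\varepsilon^*(n,k)$. Theorems 2.1 and 2.2 give (a) and (b). ∎

**Proof of Theorem 3.2.** (a) The estimator minimizes the $\lceil n/2\rceil$-th smallest absolute residual. By Hoeffding's inequality, with probability at least $1-2e^{-n/100}$, at least $0.6n$ of the $|\xi_i|$ are at most 1 and at least $0.88n$ are at most 2.

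On this event, $\theta^*$ has at least $n/2$ residuals bounded by $\sigma^*$, and therefore so has $\hat\theta$. Moreover, $\theta^*$ has at least $0.78n$ residuals bounded by $2\sigma^*$. Thus $|\langle a_i,\hat\theta-\theta^*\rangle|\le3\sigma^*$ for more than $n/4$ indices. Definition 2.1 gives the claim.

(b) Given an instance of (P) in the class, add simulated Gaussian noise of level $n^{-c}$ to $\mathbf Y$. The estimator reads only polynomially many digits of its input, and these can be sampled in polynomial time to within total variation distance $1/12$. It would then solve the instance with probability at least $3/4-1/12=2/3$, contrary to Theorem 2.1. ∎

**Proof of Corollary 3.3.** Take an instance of (P) with $n=\rho k$ and $\rho\ge1/\varepsilon$. Put $p=n$ and $q=n-k$, and compute $\mathbf X\in\mathbb Q^{q\times p}$ whose kernel is the image of $\mathbf A$.

By general position, every nonzero vector of this kernel has more than $q$ nonzero entries. Hence any $q$ columns of $\mathbf X$ are independent. Recovering $\omega^*$ from $\mathbf X\mathbf Y=\mathbf X\omega^*$ would give $\theta^*$, contrary to Theorem 2.1. ∎
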